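\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ee}{\varepsilon}
\newcommand{\conv}{{\mathrm{conv}}\,}

\begin{document}

\title[Recovering the difference body]{Optimal convergence exponents for recovering the difference body from noisy covariograms and squared Fourier moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convex body, covariogram, difference body, minimax rate, phase retrieval, stability, X-ray}

\begin{abstract}
Let $K$ be an unknown convex body in the unit cube of $\R^n$, $n\ge2$, with volume bounded below. Suppose that its covariogram is measured with Gaussian noise on a cubic grid of mesh $1/k$. We show that, up to logarithmic factors, the minimax Hausdorff error in recovering the difference body $K+(-K)$ is $k^{-1/3}$ in every dimension. If instead $|\widehat{1_K}|^2$ is measured on the grid of mesh $k^{-\gamma}$ in $[-k^{1-\gamma},k^{1-\gamma}]^n$, where $0<\gamma<1$, the optimal exponent is $\min\{\gamma/3,1-\gamma\}$. The main construction is a pair of mirror-image polytopes, close to a cube, whose covariograms differ far less than a local perturbation would suggest. It also gives the best H\"older exponent for the difference body as a function of the covariogram in each $L^q$ norm. Finally, no algorithm using the covariogram data converges at a rate $k^{-\alpha}$ with $\alpha>n/(3n-1)$ for every fixed $K$. In particular, the rates close to $k^{-1/2}$ stated by Bianchi, Gardner, and Kiderlen for these data cannot be attained.
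\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The {\em covariogram} of a convex body $K$ in $\R^n$ is
$$g_K(x)=V\bigl(K\cap(K+x)\bigr),$$
where $V$ is volume. Its Fourier transform is $|\widehat{1_K}|^2$, the quantity recorded in a diffraction experiment, and its support is the {\em difference body} $DK=K+(-K)$. The support of an autocorrelation has long been used in phase retrieval to obtain initial information about the object; see \cite{FCH}. The covariogram determines $K$, up to translation and reflection in the origin, when $n=2$ \cite{AB} and, by a recent preprint \cite{LLSY}, when $n=3$. It need not do so when $n\ge4$ \cite{Bia}. It always determines $DK$.

Bianchi, Gardner, and Kiderlen \cite{BGK} gave strongly consistent algorithms for reconstructing convex bodies from three kinds of noisy data. One of their two methods begins by approximating $DK$, and this is the only step for which they state convergence rates. We ask how fast this step can be made. With their sampling designs, the problems are as follows. Here $0<\gamma<1$ is fixed, $\Z_k^n=\Z^n\cap[-k,k]^n$, and $\Z_k^+$ consists of the origin and one point from each pair $\pm z$ in $\Z_k^n$.

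\smallskip
\noindent{\bf Problem 1 (Covariogram).} Approximate $DK$ from one noisy measurement of $g_K(z/k)$ for each $z\in\Z_k^n$.

\noindent{\bf Problem 2 (Squared modulus).} Approximate $DK$ from one noisy measurement of $|\widehat{1_K}(z/k^\gamma)|^2$ for each $z\in\Z_k^+$.

\noindent{\bf Problem 3 (Modulus).} Approximate $DK$ from two noisy measurements of $|\widehat{1_K}(z/k^\gamma)|$ for each $z\in\Z_k^+$.
\smallskip

The rates stated in \cite{BGK} approach $k^{-1/4+3/(8n)}$ for noise with bounded fourth moments, and $k^{-1/2}$ for Gaussian or Poisson noise. We know of no later improvement and of no lower bound. Optimal rates are known for reconstruction from support functions in the $L^2$ metric \cite{GKM,Gun}, where the data depend linearly on the unknown function. Closer to our setting, Goldenshluger and Zeevi \cite{GZ} obtain upper bounds for recovering the convex support of a blurred function in white noise. A lower bound for our problems needs something different, since both of the functions to be confused must be covariograms.

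This is a severe constraint. Cutting a corner of size $\ee$ from a polytope moves its difference body by about $\ee$, and changes its covariogram by about $\ee^n$ on a set whose volume does not tend to zero. Such a change is visible in $k^n$ measurements unless $\ee$ is at most of order $k^{-1/2}$. Our main construction shows that nearly all of this change can be cancelled. We cut thin simplices from a nearly cubical polytope, along two hypersurfaces of the form $x_1\cdots x_n=\text{constant}$ placed at opposite corners. The simplices occur at all scales, and are arranged so that those at one corner cancel the coordinate X-rays of those at the other.

To summarize, for $n\ge2$ and convex bodies in the unit cube with centroid at the origin, we prove the following. The first three statements concern bodies of volume at least $b$, where $0<b<1$ is fixed. The last three concern independent Gaussian errors of fixed variance.

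\smallskip
\noindent$\bullet$ For $1\le q\le\infty$, the Hausdorff distance $\delta(DK,DL)$ is at most a constant times $\|g_K-g_L\|_q^{1/(n+n/q)}$, and no larger exponent is possible (Proposition~\ref{stab} and Theorem~\ref{main}).

\noindent$\bullet$ The minimax error in Problem~1 lies between constant multiples of $k^{-1/3}(\log k)^{-2}$ and $k^{-1/3}(\log k)^{1/(3n)}$ (Theorems~\ref{lower} and~\ref{upper}).

\noindent$\bullet$ Let $\beta=\min\{\gamma/3,1-\gamma\}$. The minimax error in Problem~2 lies between constant multiples of $k^{-\beta}(\log k)^{-4}$ and $k^{-\beta}\log k$. Thus the best design for Problem~2 has $\gamma=3/4$ and exponent $1/4$. The same bounds hold for Problem~3 when $\gamma\ge3/4$ (Theorems~\ref{lower} and~\ref{upper}).

\noindent$\bullet$ Let $\alpha>n/(3n-1)$. Given any algorithm for Problem~1, for most bodies in the sense of Baire category it is not true that the error is almost surely $O(k^{-\alpha})$. There are analogous statements for Problems~2 and~3 (Theorem~\ref{typical}).
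\smallskip

The upper bounds refine the thresholding method of \cite{BGK}, and require only that the errors are independent, with mean zero and bounded variances. Since $n/(3n-1)\le2/5$, the last statement contradicts \cite[Remark~6.6]{BGK}. We locate the discrepancy in the Appendix. It does not affect the existence of strongly consistent algorithms, which is the main result of that paper.

\section{Guide to the paper}

Section~\ref{prelim} fixes the statistical model and collects some simple estimates. Section~\ref{cube} contains the main construction, and Section~\ref{vertex} a second construction that is available near every polytope. These two sections are independent and involve no probability. The lower bounds are deduced in Section~\ref{lowersec}, and the algorithms are in Section~\ref{algs}. The Appendix compares our results with \cite{BGK} and lists what is left open.

\section{Definitions, notation, and preliminary results}\label{prelim}

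\subsection{Basic notation}
Throughout, $n\ge2$, $o$ is the origin, $B^n$ is the unit ball, $U=[-1,1]^n$, and $|\cdot|_\infty$ is the maximum norm. We write $h_K$ for the support function and $\delta$ for the Hausdorff metric. Thus $\delta(K,L)=\max_{|u|=1}|h_K(u)-h_L(u)|$, and $h_{DK}(u)$ is the difference between the maximum and the minimum of $u\cdot x$ on $K$.

Let $\cK_0$ be the class of convex bodies in $[-1/2,1/2]^n$ with centroid $o$. It is locally compact, and hence a Baire space. For $0<b<1$, let $\cK_b=\{K\in\cK_0:V(K)\ge b\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, $b$, $\gamma$, and the noise level $\sigma$.

We put $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $(f_1\star f_2)(x)=\int f_1(y)f_2(y-x)\,dy$. Then $g_K=1_K\star1_K$, so
\begin{equation}\label{diff}
g_L-g_K=f\star1_L+1_K\star f,\qquad\text{where } f=1_L-1_K.
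\end{equation}

\subsection{The covariogram}
The following is a variant of \cite[Lemma~6.3]{BGK}.

\begin{lem}\label{growth}
Let $K\in\cK_b$, $z\in DK$, and $0<\lambda\le1/2$. Then $g_K\ge b\lambda^n$ on the cube $(1-2\lambda)z+(\lambda b/n)U$.
\end{lem}

\begin{proof}
Projections of the unit cube on hyperplanes have volume at most $\sqrt n$, so every width of $K$ is at least $b/\sqrt n$. Hence $DK\supset(b/\sqrt n)B^n\supset(b/n)U$. Each point of the cube in the statement therefore has the form $(1-2\lambda)z+\lambda y+\lambda o$ with $y\in DK$. By the Brunn--Minkowski inequality, $g_K^{1/n}$ is concave on $DK$, and $g_K(o)\ge b$.
\end{proof}

\begin{prop}\label{stab}
If $K,L\in\cK_b$ and $1\le q\le\infty$, then
$$\delta(DK,DL)\le C\|g_K-g_L\|_q^{1/(n+n/q)}.$$
\end{prop}

\begin{proof}
Let $d=\delta(DK,DL)\le\sqrt n$. We may assume that $d>0$ and that some $z\in DK$ has distance $d$ from $DL$. Put $\lambda=d/(4\sqrt n)$. The cube in Lemma~\ref{growth} lies within $3\lambda\sqrt n<d$ of $z$, so $g_L$ vanishes on it. Thus $\|g_K-g_L\|_q\ge b\lambda^n(2\lambda b/n)^{n/q}$.
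\end{proof}

\subsection{Noise and estimators}\label{noise}
Each measurement is the true value plus an error. For each fixed $k$ the errors are independent, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. By {\em Gaussian noise} we mean that they are all $N(0,\sigma^2)$. An {\em estimator} $Q_k$ is a Borel function of the $k$th set of measurements whose values are nonempty compact convex sets. The {\em minimax error} for Problem~$j$ is
$$R_k^{(j)}=\inf_{Q_k}\sup_{K\in\cK_b}E_K\,\delta(DK,Q_k),$$
computed with Gaussian noise.

Let $I_k^{(j)}(K,L)$ be the sum, over all the measurements in Problem~$j$, of the squared differences between the true values for $K$ and for $L$. Suppose that $K,L\in\cK_0$. Parseval's identity on $\pi k^\gamma U$ gives
\begin{equation}\label{pars}
I_k^{(2)}(K,L)\le(2\pi k^\gamma)^n\|g_K-g_L\|_2^2.
\end{equation}
Since $|\widehat{1_K}|,|\widehat{1_L}|\le1$, we also have, for $j=2,3$,
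\begin{equation}\label{band}
I_k^{(j)}(K,L)\le4(2k+1)^n\max_{|\xi|\le\sqrt nk^{1-\gamma}}\bigl(|\widehat{1_K}(\xi)|-|\widehat{1_L}(\xi)|\bigr)^2.
\end{equation}
The next lemma is Le Cam's two-point method; see \cite[Chapter~2]{Tsy}.

\begin{lem}\label{lecam}
Suppose that the noise is Gaussian, $I_k^{(j)}(K,L)\le\sigma^2/4$, and $\delta(DK,DL)>2r$. Then for every estimator $Q_k$ for Problem~$j$, one of $\Pr_K(\delta(DK,Q_k)>r)$ and $\Pr_L(\delta(DL,Q_k)>r)$ is at least $3/8$.
\end{lem}

\begin{proof}
The two laws of the data have Kullback--Leibler divergence $I_k^{(j)}(K,L)/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/4$. The events $\delta(DK,Q_k)\le r$ and $\delta(DL,Q_k)\le r$ are disjoint, so their probabilities, under $K$ and $L$ respectively, have sum at most $5/4$.
\end{proof}

\section{Two polytopes with nearly equal covariograms}\label{cube}

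In this section constants depend only on $n$. Cancelling X-rays by means of sets with opposite signs is the classical idea of a switching component; see \cite[Chapters~1 and~2]{Gar}. The region $x_1\cdots x_n\le\tau$ in which we work is familiar from the theory of floating bodies and cap coverings \cite{BL}.

Let $m\ge2$ be an integer, let $\one=(1,\dots,1)$, and put
$$\tau=2^{-nm},\qquad\rho=\frac1{20n^3},\qquad\theta=\frac{\rho^2}{nm}.$$
For $l=1,2$, let $\cA_l$ be the set of vectors $a=(a_1,\dots,a_n)$ of nonnegative integers, pairwise incongruent modulo $n$, such that
$$\sum_{i=1}^n\lfloor a_i/n\rfloor=nm+l.$$
There are at most $Cm^{n-1}$ of them, and $\sum a_i$ is constant on each $\cA_l$. The residues of $a_1,\dots,a_n$ form a permutation of $0,\dots,n-1$, whose sign we denote by $s(a)$. For $a\in\cA_l$, define
$$d_i(a)=\frac{2^{-a_i/n}}{4n},\qquad w_i(a)=\theta\bigl(\lfloor a_i/n\rfloor-m\bigr).$$
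Then
\begin{equation}\label{basic}
\sum_iw_i(a)=l\theta,\qquad|w_i(a)|\le\rho^2,\qquad\prod_id_i(a)\le(4n)^{-n}\tau.
\end{equation}

We call $y_i=x_i/d_i(a)$ the {\em $a$-coordinates} of $x$. In these coordinates, let $T_a$ be the simplex with apex $\one-w(a)$ and base
$$\Bigl\{y:\sum y_i=n,\ \ y_j\ge1-\rho\text{ for all }j\Bigr\}.$$
The base does not depend on $a$, so for a constant $c_0$,
\begin{equation}\label{vol}
V(T_a)=c_0\,l\theta\prod_id_i(a).
\end{equation}
Still in $a$-coordinates, define
\begin{align*}
H_a&=\Bigl\{y:\sum y_i\ge n\Bigr\},\qquad S_a=\Bigl\{y\in[0,\infty)^n:\sum y_i<n+\rho\Bigr\},\\
\Gamma_a&=\Bigl\{y:\sum_iy_i-n+\kappa_j(y_j-1+\rho)\ge0\text{ for all }j\Bigr\},
\end{align*}
where $\kappa_j=l\theta/(\rho-w_j(a))$. Equality in the $j$th condition holds at the apex of $T_a$ and on the facet $y_j=1-\rho$ of its base. Hence $\Gamma_a$ is the cone generated by $T_a$ from its apex, and $T_a=\Gamma_a\cap\{\sum y_i\le n\}$. Since $\theta\le\rho^2/4$, we have $0<\kappa_j\le\rho$.

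\begin{lem}\label{caps}
Let $a\in\cA_l$. Then
\begin{enumerate}
\item[(i)] $T_a\subset S_a\subset\{x\in[0,\infty)^n:\sum x_i<1/2\}$;
\item[(ii)] $[0,\infty)^n\setminus S_a\subset\Gamma_a\cap H_a$;
\item[(iii)] $T_{a'}\cap S_a=\emptyset$ for every $a'\in\cA_l\setminus\{a\}$.
\end{enumerate}
\end{lem}

\begin{proof}
On $T_a$ all the $a$-coordinates are at least $1-\rho$, and $d_i(a)\le1/(4n)$. This gives (i). At a point of $[0,\infty)^n\setminus S_a$ we have $\sum y_i-n\ge\rho$ and $\kappa_j(y_j-1+\rho)\ge-\rho$, which gives (ii).

For (iii), put $t_i=(a_i-a_i')(\log2)/n$. Then $\sum t_i=0$ and some $t_i$ is at least $(\log2)/n$. Therefore
$$\sum e^{t_i}=n+\sum(e^{t_i}-1-t_i)\ge n+\frac{(\log2)^2}{2n^2}\ge n(1+4\rho).$$
The $a$-coordinates of a point of $T_{a'}$ satisfy $y_i\ge(1-\rho)e^{t_i}$, so their sum is at least $n(1-\rho)(1+4\rho)>n+\rho$.
\end{proof}

Let $W=[0,1]^n$, let $\iota(x)=\one-x$ be the reflection in its center, and let
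$$P_m=W\cap\bigcap_{a\in\cA_1}\Gamma_a\cap\bigcap_{a\in\cA_2}\iota\Gamma_a.$$
We call the simplices $T_a$, $a\in\cA_1$, and $\iota T_a$, $a\in\cA_2$, {\em caps}, and associate with them the half-spaces $H_a$ and $\iota H_a$, respectively. By Lemma~\ref{caps}, the caps are disjoint subsets of $P_m$, and each lies in the half-spaces associated with all the others. Intersecting $P_m$ with one of these half-spaces removes the corresponding cap, apart from its base, and nothing else. Thus any collection of caps can be removed, and a convex polytope remains.

Let $K_m$ be obtained from $P_m$ by removing the caps $T_a$ with $a\in\cA_1$ and $s(a)=1$, and the caps $\iota T_a$ with $a\in\cA_2$ and $s(a)=-1$. Let $L_m$ be obtained by removing all the other caps instead. Define
$$p_l=\sum_{a\in\cA_l}s(a)1_{T_a}\qquad\text{and}\qquad p=p_1-p_2.$$
Then, almost everywhere,
\begin{equation}\label{f}
1_{L_m}-1_{K_m}=p_1-p_2\circ\iota.
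\end{equation}
By Lemma~\ref{caps}(ii), the sets $S_a$, $a\in\cA_1$, and $\iota S_a$, $a\in\cA_2$, cover both $W\setminus K_m$ and $W\setminus L_m$. With \eqref{basic} and \eqref{vol}, this yields
\begin{equation}\label{sizes}
V(W\setminus K_m),\ V(W\setminus L_m)\le Cm^{n-1}\tau,\qquad\|p_l\|_1\le Cm^{n-2}\tau.
\end{equation}
Interchanging two entries of $a$ changes the sign of $s(a)$, and interchanges the same two coordinates in $T_a$, $H_a$, and $\Gamma_a$. It follows that $p$ changes sign when two of its variables are interchanged. It also follows that $L_m$ is the mirror image of $K_m$ in the hyperplane $x_1=x_2$. In particular, $V(K_m)=V(L_m)$.

\begin{lem}\label{width}
We have $\delta(DK_m,DL_m)\ge c\,2^{-m}/m$.
\end{lem}

\begin{proof}
Let $a_i=nm+i$ for $i=1,\dots,n$, and let $a'=a+\one$. Then $a\in\cA_1$ and $a'\in\cA_2$. Put $u_i=1/d_i(a)$, so that $|u|\le C2^m$. The number $u\cdot x$ is the sum of the $a$-coordinates of $x$, and is also $2^{-1/n}$ times the sum of its $a'$-coordinates.

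One of $K_m$ and $L_m$ contains $T_a$ and lies in $\Gamma_a$. The other contains the base of $T_a$ and lies in $H_a$. The minima of $u\cdot x$ on the two bodies are therefore $n-\theta$ and $n$. Using $\iota T_{a'}$ in the same way, we see that the maxima differ by exactly $2^{-1/n}\cdot2\theta$. Hence
$$|h_{DK_m}(u)-h_{DL_m}(u)|\ge(2^{1-1/n}-1)\theta\ge(\sqrt2-1)\theta.\qedhere$$
\end{proof}

\begin{lem}\label{xray}
Let $x\in[0,\infty)^n$. If $\prod_jx_j>\tau$, then $p(x)=0$. If $\prod_{j\ne i}x_j>\tau$, then the integral of $p$ over the line through $x$ parallel to $e_i$ is zero.
\end{lem}

\begin{proof}
By the arithmetic-geometric mean inequality and \eqref{basic},
\begin{equation}\label{amgm}
\prod_jx_j\le(4n)^{-n}\tau\quad\text{on every }T_a.
\end{equation}
This proves the first statement.

The map $a\mapsto a'=a+ne_i$ is a bijection from $\cA_1$ onto $\{a'\in\cA_2:a'_i\ge n\}$, and $s(a')=s(a)$. It does not change $d_j$ or $w_j$ for $j\ne i$. The affine map taking the vertices of $T_a$ to the corresponding vertices of $T_{a'}$ therefore preserves $x_j$ for all $j\ne i$. It also preserves volume, by \eqref{vol}, because $d_i$ is halved and $l$ is doubled. So it maps each line parallel to $e_i$ isometrically onto itself. Consequently the contributions of $T_a$ and $T_{a'}$ to the integral cancel.

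There remain the simplices $T_{a'}$ with $a'\in\cA_2$ and $a'_i<n$. On these, $x_i\ge(1-\rho)/(8n)\ge(4n)^{-n}$, so $\prod_{j\ne i}x_j\le\tau$ by \eqref{amgm}. Thus they do not meet the line.
\end{proof}

\begin{lem}\label{boxes}
The function $\Phi=p\star1_W$ vanishes outside a set of measure at most $Cm^{n-1}\tau$.
\end{lem}

\begin{proof}
We have $\Phi(x)=\int_{W+x}p$ and $p$ vanishes outside $W$, so we may assume that $x\in(-1,1)^n$. Let $z_j$ be the fractional part of $x_j$. For almost all $y\in W$,
$$1_{W+x}(y)=\prod_{j:\,x_j\ge0}1_{\{y_j>z_j\}}\prod_{j:\,x_j<0}\bigl(1-1_{\{y_j>z_j\}}\bigr).$$
Hence $\Phi(x)$ is a signed sum of integrals
$$\Phi_J=\int p(y)\prod_{j\in J}1_{\{y_j>z_j\}}\,dy,\qquad J\subset\{1,\dots,n\}.$$
If $|J|\le n-2$, interchanging two variables with indices outside $J$ shows that $\Phi_J=0$. Suppose that $\prod_jz_j>\tau$. Then $\prod_{j\in J}y_j>\tau$ on the domain of integration, so Lemma~\ref{xray} gives $\Phi_J=0$ for $|J|\ge n-1$ as well. Therefore $\Phi$ vanishes outside a set of measure
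$$2^nV\Bigl(\Bigl\{z\in W:\prod z_j\le\tau\Bigr\}\Bigr)=2^n\tau\sum_{j=0}^{n-1}\frac{(\log(1/\tau))^j}{j!}\le Cm^{n-1}\tau.\qedhere$$
\end{proof}

\begin{thm}\label{main}
For all $n,m\ge2$ and $1\le q\le\infty$, the convex polytopes $K_m$ and $L_m$ satisfy
$$\delta(DK_m,DL_m)\ge\frac{c\,2^{-m}}m,\qquad\|g_{K_m}-g_{L_m}\|_q\le Cm^{n-2+(n-1)/q}\,2^{-m(n+n/q)}.$$
Consequently, the exponent in Proposition~\ref{stab} cannot be increased for any $n$, $q$, or $b$.
\end{thm}

\begin{proof}
The first inequality is Lemma~\ref{width}. With $f=1_{L_m}-1_{K_m}$, \eqref{diff} becomes
$$g_{L_m}-g_{K_m}=(f\star1_W+1_W\star f)-f\star1_{W\setminus L_m}-1_{W\setminus K_m}\star f.$$
Since $\iota W=W$, every integrable $\phi$ satisfies
$$(1_W\star\phi)(x)=\bigl((\phi\circ\iota)\star1_W\bigr)(x)=(\phi\star1_W)(-x).$$
By \eqref{f}, $f+f\circ\iota=p+p\circ\iota$. Thus $f\star1_W+1_W\star f$ is the function $\Phi(x)+\Phi(-x)$. Now $|\Phi|\le\|p\|_1$, so Lemma~\ref{boxes} and \eqref{sizes} give
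$$\|\Phi\|_q\le Cm^{n-2}\tau\,(m^{n-1}\tau)^{1/q}.$$
By Young's inequality and \eqref{sizes}, the remaining two terms obey the same bound. This proves the second inequality.

Fix $\lambda$ with $b^{1/n}<\lambda<1$. By \eqref{sizes}, the volumes of $K_m$ and $L_m$ tend to $1$ and their centroids tend to the center of $W$. So $\lambda K_m$ and $\lambda L_m$ have translates in $\cK_b$ for large $m$. Letting $m\to\infty$ proves the last statement.
\end{proof}

\section{Perturbing a polytope near a vertex}\label{vertex}

Let $P$ be an $n$-dimensional convex polytope. In this section constants may depend on $P$. The conclusions of Lemmas~\ref{window} and~\ref{edges} below are invariant under rigid motions. We may therefore assume that $e_n$ is orthogonal to no edge of $P$, and that $o$ is the vertex at which $x_n$ is least. Write $x=(x',x_n)$, and let $\Gamma$ be the cone generated by $P$. Then $|x'|\le C_1x_n$ on $\Gamma$ for some $C_1$.

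Let $\mathcal F$ be the finite set of two-dimensional subspaces parallel to two-dimensional faces of $P$. (If $n=2$, then $\mathcal F=\{\R^2\}$.) No $\Pi\in\mathcal F$ is orthogonal to $e_n$, so there is a $c_1\in(0,1)$ such that
\begin{equation}\label{trans}
|\xi'|\ge c_1|\xi|\quad\text{for all }\xi\in\Pi^\perp\text{ and }\Pi\in\mathcal F.
\end{equation}
Let $\eta=\min\{c_1/4,1/(2C_1)\}$, choose an interior point $(x_0',1)$ of $\Gamma$, and put
$$\varphi(x')=1+\eta\Bigl(\sqrt{1+|x'-x_0'|^2}-1\Bigr).$$
The Hessian of $\varphi$ is positive definite, $|\nabla\varphi|\le\eta$, and $\Gamma\cap\{x_n\le\varphi(x')+1\}$ lies in some ball $RB^n$. Choose a closed cube $X\subset\R^{n-1}$ with center $x_0'$, over which the graph of $\varphi$ is interior to $\Gamma$. Fix a smooth $\psi$ supported in the interior of $X-x_0'$, with $0\le\psi\le1=\psi(o)$.

For a positive integer $M$, divide $X$ into $M^{n-1}$ congruent cubes with centers $x'_j$. For $t\in\R^{M^{n-1}}$ with $|t|_\infty=1$, let
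$$\omega_t(x')=c_2M^{-2}\sum_jt_j\psi\bigl(M(x'-x_j')\bigr).$$
We fix $c_2\in(0,1)$, independent of $M$ and $t$, so small that for $|s|\le1$ the function $\varphi+s\omega_t$ is convex, its gradient has norm at most $2\eta$, and its graph over $X$ lies in $\Gamma$. Define
$$\Gamma^t=\Gamma\cap\{x_n\ge\varphi(x')+\omega_t(x')\},\qquad f_t=1_{\Gamma^{-t}}-1_{\Gamma^t},$$
and, for $\ee>0$,
\begin{equation}\label{KL}
K=P\cap\ee\Gamma^t,\qquad L=P\cap\ee\Gamma^{-t}.
\end{equation}
For small $\ee$, these are convex bodies that agree with $P$ outside $\ee RB^n$, and $1_L(x)-1_K(x)=f_t(x/\ee)$.

The next lemma uses the Borsuk--Ulam theorem in a way that is standard in the theory of $n$-widths; see \cite{Pin}.

\begin{lem}\label{BU}
{\rm(i)} If $\ee$ is small enough, depending only on $P$, the bodies \eqref{KL} satisfy $\delta(DK,DL)\ge c_2\ee M^{-2}$.

{\rm(ii)} Given fewer than $M^{n-1}$ continuous real functions $\phi_i$ on $\R^n$, there is a $t$ with $|t|_\infty=1$ such that $\int f_t\phi_i=0$ for all $i$.
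\end{lem}

\begin{proof}
Choose $j$ with $|t_j|=1$, and let $u=(-\nabla\varphi(x'_j),1)$. Since $\nabla\omega_t(x_j')=o$, the minimum of $u\cdot x$ on $\Gamma^{\pm t}$ is attained at $(x'_j,\varphi(x_j')\pm c_2t_jM^{-2})$. These two points lie in $\Gamma\cap RB^n$, so the minima on $K$ and $L$ differ by $2c_2\ee M^{-2}$. On $P$ we have $u\cdot x\ge x_n/2$. For small $\ee$, the maximum on $P$ is therefore attained outside $\ee RB^n$, and the maxima on $K$ and $L$ are equal. As $|u|\le2$, (i) follows.

The map $t\mapsto(\int f_t\phi_i)_i$ is odd and continuous on a sphere of dimension $M^{n-1}-1$. It has a zero by the Borsuk--Ulam theorem.
\end{proof}

\begin{lem}\label{window}
For all large $k$ there are convex bodies $K,L\subset P$, which tend to $P$ as $k\to\infty$, such that $\delta(DK,DL)\ge ck^{\gamma-1}(\log k)^{-4}$ and
$$|\widehat{1_K}(\xi)-\widehat{1_L}(\xi)|\le\frac1{\lceil\log k\rceil!}\qquad\text{for }|\xi|\le\sqrt nk^{1-\gamma}.$$
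\end{lem}

\begin{proof}
Let $N=\lceil\log k\rceil$, $M=N^2+1$, and $\ee=k^{\gamma-1}/(R\sqrt n)$. There are at most $N^n<M^{n-1}$ monomials of degree less than $N$. Choose $t$ so that $f_t$ is orthogonal to all of them, and define $K$ and $L$ by \eqref{KL}. The first estimate is Lemma~\ref{BU}(i). On the support of $1_L-1_K$ we have $|\xi\cdot x|\le1$, so there $e^{-i\xi\cdot x}$ is within $1/N!$ of a polynomial of degree less than $N$. Since $\|1_L-1_K\|_1\le1$ for large $k$, the second estimate follows.
\end{proof}

\begin{lem}\label{edges}
Let $\zeta>0$. For all small $\ee>0$ there are convex bodies $K,L\subset P$, which tend to $P$ as $\ee\to0$, such that $\delta(DK,DL)\ge c\ee^{1+\zeta}$ and $|g_K-g_L|\le C\ee^n$. Moreover, $|g_K-g_L|\le C\ee^{2n}$ outside the $C\ee$-neighborhood of a finite union of line segments that depends only on $P$. The constants may depend on $\zeta$.
\end{lem}

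\begin{proof}
Let $M=\lceil\ee^{-\zeta/2}\rceil$. We first choose $t$ so that, for each $\Pi\in\mathcal F$, the function $F_\Pi(y)=\int_{y+\Pi}f_t$ on $\Pi^\perp$ satisfies
\begin{equation}\label{marg}
\|F_\Pi\|_1\le C\ee^n.
\end{equation}
This function is supported in a cube of side $2R$. Up to a constant factor, its Fourier coefficients are the numbers $\widehat{f_t}(\xi)$, where $\xi$ runs through a fixed lattice of rank $n-2$ in $\Pi^\perp$. The number of lattice points with $|\xi|\le M^{1+1/n}$ is $O(M^{n-1-2/n})$. By Lemma~\ref{BU}(ii), for large $M$ we can make all these coefficients vanish, for all $\Pi\in\mathcal F$ at once.

To estimate the other coefficients, write
$$\widehat{f_t}(\xi)=\int_{-1}^1\int_X\omega_t(x')e^{-i|\xi|\Psi_s(x')}\,dx'\,ds,\qquad\Psi_s(x')=\frac{\xi'\cdot x'+\xi_n(\varphi+s\omega_t)(x')}{|\xi|}.$$
Let $\partial$ denote differentiation in the direction $\xi'/|\xi'|$. By \eqref{trans}, $\partial\Psi_s\ge c_1-2\eta\ge c_1/2$. Also, $\partial^j\omega_t$ and $\partial^{j+1}\Psi_s$ are $O(M^j)$ on $X$ for each $j\ge0$. Integrating by parts $N$ times, we obtain, for $|\xi|>M^{1+1/n}$,
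$$|\widehat{f_t}(\xi)|\le C_N(M/|\xi|)^N\le C_N|\xi|^{-N/(n+1)}.$$
Since $N$ is arbitrary, the sum of the moduli of these coefficients decays faster than every power of $M$. This proves \eqref{marg}.

Define $K$ and $L$ by \eqref{KL}, and let $f=1_L-1_K$. Lemma~\ref{BU}(i) gives the bound on $\delta(DK,DL)$. By \eqref{diff},
$$g_L(x)-g_K(x)=\int_{L+x}f+\int_{K-x}f,$$
which is always $O(\ee^n)$. Let $P^1$ be the union of the edges of $P$. It remains to show that $\int_{K-x}f=O(\ee^{2n})$ when $x$ has distance more than $C_2\ee$ from $P^1$, for a large constant $C_2$. The same argument then applies to $L$ and $-x$.

Let $B=x+\ee RB^n$. If $C_2>2R$, then $K\cap B=P\cap B$, since $o\in P^1$. We may assume that this set contains a point $y$, for otherwise the integral is zero. Write $P=\bigcap_i\{\ell_i\ge0\}$ with finitely many affine functions $\ell_i$. Let $J$ be the set of those $i$ for which $\ell_i$ has a zero in $B$, and put
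$$Z=\bigcap_{i\in J}\{\ell_i\ge0\},\qquad\ell=\sum_{i\in J}\ell_i.$$
Then $P\cap B=Z\cap B$ and $\ell(y)=O(\ee)$. The nonzero values of $\ell$ at the vertices of $P$ are bounded below by a positive constant independent of $J$. So when $y$ is written as a convex combination of vertices, those with $\ell>0$ have total weight $O(\ee)$. For small $\ee$, the face $P\cap\{\ell=0\}$ is therefore nonempty and has distance $O(\ee)$ from $y$, with a constant independent of $C_2$.

If $C_2$ is large, this face is not contained in $P^1$, and so contains a two-dimensional face. Hence $Z+\Pi=Z$ for some $\Pi\in\mathcal F$. By Fubini's theorem and \eqref{marg},
$$\Bigl|\int_{K-x}f\Bigr|=\Bigl|\int_{Z-x}f\Bigr|\le\ee^n\|F_\Pi\|_1\le C\ee^{2n}.\qedhere$$
\end{proof}

\section{Lower bounds for all algorithms}\label{lowersec}

The caps in Section~\ref{cube} may be much thinner than $1/k$, so an $L^2$ estimate does not directly control values on the grid. We deal with this by applying a random linear map.

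\begin{lem}\label{grid}
Let $\mathcal U$ be a nonempty open set of invertible $n\times n$ matrices. There is a $C=C(\mathcal U)$ with the following property. For every $k$ and every continuous $\Delta\in L^2(\R^n)$ with $\Delta(o)=0$, some $\Lambda\in\mathcal U$ satisfies
$$\sum_{z\in\Z^n}\Delta(\Lambda z/k)^2\le Ck^n\|\Delta\|_2^2.$$
\end{lem}

\begin{proof}
Choose $\Lambda$ uniformly from a closed cube of matrices in $\mathcal U$, of side $\eta$ say. There is a $C_3$ such that $|x|_\infty/C_3\le|\Lambda x|_\infty\le C_3|x|_\infty$ for all these matrices. For $x\ne o$, the coordinates of $\Lambda x$ are independent, and each has density at most $1/(\eta|x|_\infty)$. So the density of $\Lambda x$ at $y\neq o$ is at most $(C_3/(\eta|y|_\infty))^n$, and it is zero unless $|x|_\infty\le C_3|y|_\infty$. At most $(3kC_3|y|_\infty)^n$ nonzero points of $(1/k)\Z^n$ satisfy the last condition. The sum of the densities over all nonzero grid points is therefore at most $Ck^n$, and the required inequality holds in expectation.
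\end{proof}

\begin{thm}\label{lower}
Let $n\ge2$, $0<b<1$, and $0<\gamma<1$. For all large $k$,
$$R_k^{(1)}\ge\frac{c\,k^{-1/3}}{(\log k)^2},\qquad R_k^{(2)}\ge\frac{c\,k^{-\gamma/3}}{(\log k)^2},\qquad\min\{R_k^{(2)},R_k^{(3)}\}\ge\frac{c\,k^{-(1-\gamma)}}{(\log k)^4}.$$
\end{thm}

\begin{proof}
For the first two inequalities, put $\mu=1$ in Problem~1 and $\mu=\gamma$ in Problem~2. Let $m$ be the least integer with $2^m\ge k^{\mu/3}\log k$, and let $\Delta=g_{K_m}-g_{L_m}$. Then $\Delta(o)=0$, and Theorem~\ref{main} gives
$$\delta(DK_m,DL_m)\ge\frac{c\,k^{-\mu/3}}{(\log k)^2},\qquad k^{\mu n}\|\Delta\|_2^2\le\frac{Cm^{3n-5}}{(\log k)^{3n}}\to0.$$
Fix $b^{1/n}<\lambda<1$, and let $\mathcal U$ be a small neighborhood of $\lambda^{-1}$ times the identity. As in the proof of Theorem~\ref{main}, for large $k$ and all $\Lambda\in\mathcal U$, the bodies $\Lambda^{-1}K_m$ and $\Lambda^{-1}L_m$ have translates $K,L\in\cK_b$. These satisfy $\delta(DK,DL)\ge c\,\delta(DK_m,DL_m)$ and
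$$g_K(x)-g_L(x)=\Delta(\Lambda x)/|\det\Lambda|.$$
In Problem~1, choose $\Lambda$ by Lemma~\ref{grid}; then $I_k^{(1)}(K,L)\to0$. In Problem~2, any $\Lambda\in\mathcal U$ gives $I_k^{(2)}(K,L)\to0$, by \eqref{pars}. Now apply Lemma~\ref{lecam} with $r=\delta(DK,DL)/3$.

For the third inequality, apply Lemma~\ref{window} to $P=(\lambda/2)U$. For large $k$, the resulting bodies have translates in $\cK_b$. Since $\lceil\log k\rceil!$ grows faster than every power of $k$, \eqref{band} shows that $I_k^{(2)}$ and $I_k^{(3)}$ tend to zero for these pairs. Lemma~\ref{lecam} applies again.
\end{proof}

In Theorem~\ref{lower}, the difficult body may depend on $k$. The rates in \cite{BGK} concern a fixed body, and the next theorem addresses that formulation. Let
$$\alpha_1=\frac n{3n-1},\qquad\alpha_2=\min\Bigl\{\frac{\gamma n}{3n-1},\,1-\gamma\Bigr\},\qquad\alpha_3=1-\gamma.$$

\begin{thm}\label{typical}
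Let $(Q_k)$ be any sequence of estimators for Problem~$j$ with Gaussian noise, and let $\alpha>\alpha_j$. Then for all $K$ in a dense $G_\delta$ subset of $\cK_0$,
$$\Pr\nolimits_K\bigl(\delta(DK,Q_k)>k^{-\alpha}\text{ for infinitely many }k\bigr)\ge1/3.$$
This probability is $1$ if the errors for different values of $k$ are independent.
\end{thm}

\begin{proof}
Let $\mathcal O_k$ be the set of $K\in\cK_0$ with $\Pr_K(\delta(DK,Q_k)>k^{-\alpha})>1/3$. If $K\in\mathcal O_k$, then $\Pr_K(\delta(DK,Q_k)>k^{-\alpha}+\eta)>1/3+\eta$ for some $\eta>0$. Both $DK$ and the law of the data, the latter in total variation, depend continuously on $K$. So $\mathcal O_k$ is open.

We claim that $\bigcup_{k\ge k_0}\mathcal O_k$ is dense for each $k_0$. The polytopes $P\in\cK_0$ lying in the open unit cube are dense in $\cK_0$, so fix one of them. By Lemma~\ref{lecam}, it suffices to find, for large $k$, bodies $K,L$ tending to $P$ such that
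$$\delta(DK,DL)>2k^{-\alpha}\qquad\text{and}\qquad I_k^{(j)}(K,L)\to0.$$
Indeed, after their centroids are moved to $o$, such bodies still tend to $P$ and eventually belong to $\cK_0$.

If $j\in\{2,3\}$ and $\alpha>1-\gamma$, use Lemma~\ref{window} and \eqref{band}. Otherwise $j\in\{1,2\}$ and $\alpha>\mu n/(3n-1)$, with $\mu$ as in the previous proof. Choose $\alpha'<1$ and $\zeta>0$ with
$$\mu n/(3n-1)<\alpha'<(1+\zeta)\alpha'<\alpha,$$
and apply Lemma~\ref{edges} with $\ee=k^{-\alpha'}$. Then $\delta(DK,DL)>2k^{-\alpha}$ for large $k$. The exceptional neighborhood in that lemma has volume $O(\ee^{n-1})$. Since $\ee\ge1/k$, it contains $O(k^n\ee^{n-1})$ points of $(1/k)\Z^n$. Directly when $j=1$, and by \eqref{pars} when $j=2$, we get
$$I_k^{(j)}(K,L)\le Ck^{\mu n}(\ee^{3n-1}+\ee^{4n})\to0.$$
This proves the claim.

By Baire's theorem, the bodies lying in infinitely many $\mathcal O_k$ form a dense $G_\delta$ set. For these bodies, the two conclusions follow from the reverse Fatou lemma and the second Borel--Cantelli lemma, respectively.
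\end{proof}

\section{Algorithms and upper bounds}\label{algs}

Smoothing the data, thresholding, and taking a convex hull is the method of \cite[Section~6]{BGK}. Multiplying two measurements of the modulus is from \cite[Section~9]{BGK}. We choose the parameters differently, and count the smoothing as an error in position instead of an error in height. We also clip the data, a standard device for heavy-tailed noise (compare \cite{BCL}). Write
$$[y]_T=\max\{-T,\min\{y,T\}\},\qquad\nu=(1+\sigma^2)^2,\qquad A=4(n+2)\nu.$$

\bigskip
\noindent{\bf Algorithm ClipCovDiff}
\smallskip

{\it Input:} $n\ge2$, $k\ge3$, $\sigma$, and the measurements $Y_z$, $z\in\Z_k^n$, of Problem~1.

{\it Task:} Approximate $DK$ by a convex polytope.

{\it Action:} 1. Put $r=k^{-1/3}(\log k)^{1/(3n)}$, $J=\lfloor kr\rfloor$, $N=(2J+1)^n$, and $T=\sqrt{N/\log k}$. Set $Y_z=0$ for $z\notin\Z_k^n$. For $z\in\Z^n_k$, let
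$$G(z/k)=\frac1N\sum_{y\in\Z^n_J}[Y_{z+y}]_T.$$

2. With $t=A\sqrt{(\log k)/N}$, output
\begin{equation}\label{out}
Q_k=\conv\bigl(\{o\}\cup\{x\in(1/k)\Z_k^n:G(x)>t\}\bigr).
\end{equation}

\bigskip
\noindent{\bf Algorithm ClipModDiff}
\smallskip

{\it Input:} $n\ge2$, $k\ge3$, $\sigma$, $\gamma$, and numbers $Y_z$, $z\in\Z_k^+$. In Problem~2, $Y_z$ is the measurement at $z/k^\gamma$. In Problem~3, it is the product of the two measurements there.

{\it Task:} Approximate $DK$ by a convex polytope.

{\it Action:} 1. Put $\beta=\min\{\gamma/3,1-\gamma\}$, $h=k^{-\beta}\sqrt{2n\log k}$, and $J=\lfloor k^{\gamma+\beta}\rfloor\le k$. Let $N$ be the cardinality of $\Z_k^+\cap\Z^n_J$, and let $T=\sqrt{N/\log k}$. Put $\chi_o=1/2$ and $\chi_z=1$ for $z\ne o$. For $x\in(1/k)\Z_k^n$, let
$$G(x)=\frac2{(2\pi k^\gamma)^n}\sum_{z\in\Z_k^+\cap\Z^n_J}\chi_z\exp\Bigl(-\frac{h^2|z|^2}{2k^{2\gamma}}\Bigr)\cos\Bigl(\frac{z\cdot x}{k^\gamma}\Bigr)[Y_z]_T.$$

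2. With $t=2A(2\pi k^\gamma)^{-n}\sqrt{N\log k}+(2n+1)k^{-n}$, output \eqref{out}.

\bigskip

\begin{lem}\label{thresh}
Let $K\in\cK_b$, $r\ge1/k$, and $t>0$. Suppose that
\begin{equation}\label{sand}
\min_{x+rU}g_K-t\le G(x)\le\max_{x+rU}g_K+t
\end{equation}
for all $x\in(1/k)\Z_k^n$. Then the set \eqref{out} satisfies $\delta(DK,Q_k)\le C(r+t^{1/n})$.
\end{lem}

\begin{proof}
If $G(x)>t$, then $x+rU$ meets $DK$. Hence $Q_k\subset DK+rU$. Let $\lambda=\max\{2nr/b,(3t/b)^{1/n}\}$. Since $\delta(DK,Q_k)\le\sqrt n$ in any case, we may assume that $\lambda\le1/2$. Given $z\in DK$, choose $x\in(1/k)\Z_k^n$ with $|x-(1-2\lambda)z|_\infty\le1/k$. Then $x+rU$ lies in the cube of Lemma~\ref{growth}, so $G(x)\ge3t-t>t$. Thus $x\in Q_k$, and $|x-z|\le\sqrt n(2\lambda+r)$.
\end{proof}

\begin{lem}\label{clip}
Let $Y_1,\dots,Y_N$ be independent with $EY_i^2\le\nu$, let $|v_i|\le1$, and let $T=\sqrt{N/\log k}$. With probability at least $1-2k^{-n-2}$,
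$$\Bigl|\sum_{i=1}^Nv_i\bigl([Y_i]_T-EY_i\bigr)\Bigr|\le A\sqrt{N\log k}.$$
\end{lem}

\begin{proof}
Clipping changes each mean by at most $\nu/T$, which contributes at most $\nu\sqrt{N\log k}$ in total. The variables $v_i([Y_i]_T-E[Y_i]_T)$ are bounded by $2T$ and have variance at most $\nu$. By Bernstein's inequality, the modulus of their sum exceeds $s$ with probability at most $2\exp(-s^2/(2N\nu+4Ts/3))$. Take $s=3(n+2)\nu\sqrt{N\log k}$.
\end{proof}

\begin{thm}\label{upper}
Let $K\in\cK_b$. Suppose that for each $k$ the errors are independent, with mean zero and variance at most $\sigma^2$. For all large $k$, uniformly in $K$, the following hold with probability at least $1-2\cdot3^nk^{-2}$.
\begin{enumerate}
\item[(i)] In Problem~1, the output of Algorithm ClipCovDiff satisfies
$$\delta(DK,Q_k)\le Ck^{-1/3}(\log k)^{1/(3n)}.$$
\item[(ii)] In Problems~2 and~3, with any fixed $0<\gamma<1$, the output of Algorithm ClipModDiff satisfies
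$$\delta(DK,Q_k)\le Ck^{-\min\{\gamma/3,\,1-\gamma\}}\log k.$$
\end{enumerate}
The same bounds hold in expectation, and almost surely for all large $k$.
\end{thm}

\begin{proof}
In all three problems the variables $Y_z$ are independent and $EY_z^2\le\nu$. We apply Lemma~\ref{clip} at each of the $(2k+1)^n$ grid points, which accounts for the exceptional probability.

(i) Here $EY_z=g_K(z/k)$ for all $z\in\Z^n$. By Lemma~\ref{clip}, $G(x)$ is within $t$ of an average of values of $g_K$ on $x+rU$, so \eqref{sand} holds. Since $N\ge(kr)^n$, we have $t\le Ar^n$, and Lemma~\ref{thresh} applies.

(ii) Here $EY_z=\widehat{g_K}(z/k^\gamma)$. Let $g^\circ$ be the extension of $g_K$ from $\pi k^\gamma U$ with period $2\pi k^\gamma$ in each variable. It is continuous and even, with values in $[0,1]$. Its Fourier coefficients $c_z=(2\pi k^\gamma)^{-n}\widehat{g_K}(z/k^\gamma)$ are nonnegative, so their sum is $g_K(o)\le1$. If $X$ is a standard Gaussian vector in $\R^n$, then
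$$Eg^\circ(x+hX)=\sum_{z\in\Z^n}c_z\exp\Bigl(-\frac{h^2|z|^2}{2k^{2\gamma}}\Bigr)\cos\Bigl(\frac{z\cdot x}{k^\gamma}\Bigr).$$
For $z\notin\Z^n_J$ the exponential factor is at most $k^{-n}$, so these terms contribute at most $k^{-n}$. By Lemma~\ref{clip}, the sum of the other terms is within $2A(2\pi k^\gamma)^{-n}\sqrt{N\log k}$ of $G(x)$.

Put $r=2nk^{-\beta}\log k$. Then $\Pr(h|X|_\infty>r)\le2nk^{-n}$, and $g^\circ=g_K$ on $x+rU$ once $r\le1$. Together these facts give \eqref{sand}. Since $\gamma\ge3\beta$,
$$t\le Ck^{-(\gamma-\beta)n/2}\sqrt{\log k}+Ck^{-n}\le Cr^n,$$
and Lemma~\ref{thresh} applies.

The last statement follows from $\delta(DK,Q_k)\le\sqrt n$ and the Borel--Cantelli lemma.
\end{proof}

\section{Appendix}

\subsection{Comparison with earlier rates}
We follow the numbering of the arXiv version of \cite{BGK}. For Problem~1 with Gaussian noise, \cite[Remark~6.6]{BGK} states that every exponent below $1/2$ can be attained almost surely, for every body. Theorem~\ref{typical} shows that this is impossible. For Problems~2 and~3, the remarks ending Sections~8 and~9 there lead to the exponent $\gamma-1/2$, up to logarithms, which Theorem~\ref{typical} excludes when $\gamma>3/4$. It also excludes the exponent $\gamma-3/4-3/(8n)$ allowed by \cite[Theorems~8.4 and~9.3]{BGK} when $\gamma>7/8+3/(16n)$.

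The discrepancy comes from a deterministic error term. The proof of \cite[Lemma~6.2]{BGK} requires $k$ to be so large that the bias bound $n(\ee_k+1/k)$, where $\ee_k$ is the bandwidth, is at most half the tolerance. The proof of \cite[Theorem~6.4]{BGK} applies that lemma with a tolerance $\delta_k\to0$ that is allowed to be much smaller than $\ee_k$. The Fourier truncation error is lost in the same way. The difficulty disappears if $\delta_k$ tends to zero slowly enough to dominate these errors, so strong consistency can be retained. Moreover, the rates stated in \cite{BGK} under a fourth moment assumption are slower than $k^{-1/4}$. They are therefore attainable in all three problems by Theorem~\ref{upper}, with $\gamma=3/4$.

\subsection{Remaining questions}
We have not determined the exact powers of $\log k$, or the optimal exponent in Problem~3 when $\gamma<3/4$. For almost sure convergence at every fixed body in Problem~1, our results place the best exponent between $1/3$ and $n/(3n-1)$. Finally, if a convex set $P_k$ is used to approximate $K$ itself, then
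$$\delta(DK,DP_k)\le2\min\{\delta(K,P_k),\delta(-K,P_k)\}.$$
So our lower bounds also apply to the full reconstruction problems of \cite{BGK}. We do not claim that they are sharp for those problems.

\end{document}
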